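# A Short Proof of Convexity in Robust Diagonal Control of Positive Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider positive linear systems in which a constant control enters linearly on the diagonal of the state matrix. Colombino, Dhingra, Jovanović, and Smith showed that, over stabilizing controls, the largest singular value of the diagonally scaled DC gain is jointly convex in the control and the logarithms of the scalings. We give a short, self-contained proof of this theorem. By the triangle inequality, an imaginary step in these variables cannot increase the modulus of any entry of the scaled gain. Since $j^2=-1$, the second derivative along the corresponding real step is nonnegative. No earlier convexity result on positive systems is needed.**

## I. Introduction

Several structured design problems are convex for positive systems when the control acts on the diagonal of the state matrix. In [2], building on [3], it is shown that the dominant eigenvalue of a Metzler matrix is convex in its diagonal. In [4], [5], the authors prove convexity of the trajectories, and in [6] convexity of the $\mathcal H_2$ and $\mathcal H_\infty$ costs is deduced from [4].

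In [1], the authors extend this theory to uncertain systems, where robustness is measured by the structured singular value, $\mu$. Their main result [1, Theorem 6] is that, over stabilizing controls, the scaled singular value that determines $\mu$ is jointly convex in the control and the logarithms of the scalings. The proof passes to logarithmic state coordinates and relies on the theory of convex monotone systems [5]. In [8], related design problems are reduced to geometric programs by means of Perron–Frobenius theory.

In this work we derive the theorem of [1] from a more basic property: the gain of a stable positive system peaks at zero frequency. This remains true if each state is given its own frequency, which is exactly the effect of an imaginary control. An imaginary change in the logarithmic scalings only alters phases. The gain therefore has a maximum along every imaginary direction, and Taylor's formula turns this into convexity along every real direction.

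Both ingredients are classical. The peak property is a case of Ostrowski's comparison inequality [9], which we prove in the form needed. The passage from a bound in imaginary directions to convexity is the ridge argument for characteristic functions [10]. It is a local version of the three lines theorem behind Riesz–Thorin and Stein interpolation [11], and the latter is known to give interpolation inequalities for positive semigroups with potentials; see the discussion of [12, Theorem 2.5]. Convexity in the scalings alone is also known [13], [14]. Our contribution is the observation that these two ingredients prove the theorem of [1] in a few lines, for the control and the scalings at once. We are not aware of an earlier proof of it along these lines.

### Notation

The imaginary unit is $j$. For a complex matrix or vector $P$, we write $|P|$ for its entrywise modulus and $\bar\sigma(P)$ for its largest singular value. Inequalities are entrywise, so that $|PQ|\le|P|\,|Q|$. A real square matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts.

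## II. Problem setup

### A. The uncertain system

The interconnection studied in [1] is

$$
\dot x=A_ux+Bq,\qquad z=Cx,\qquad q=\Delta z,
$$

where

$$
A_u:=A+D(u),\qquad D(u):=\sum_{k=1}^{r}u_kD_k .
$$

Throughout, $A\in\mathbb R^{n\times n}$ is Metzler, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$ are nonnegative, and the $D_k$ are real diagonal matrices with entries of any sign. The uncertainty $\Delta$ is block diagonal, with full blocks of sizes $m_1,\dots,m_N$. In the application to HIV therapy, $x$ lists the populations of the virus mutants and $u$ the drug doses.

Let $\mathcal S$ be the open set of stabilizing controls, that is, those for which $A_u$ is Hurwitz. For $u\in\mathcal S$ the DC gain is $M(0,u):=-CA_u^{-1}B$.

### B. The scaled gain

For $y\in\mathbb R^N$ let $Y:=\operatorname{diag}(y_1I_{m_1},\dots,y_NI_{m_N})$, so that $\Theta=e^Y$ is the scaling matrix of [1]. The function of interest is

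$$
J(u,y):=\bar\sigma\big(e^{Y}M(0,u)\,e^{-Y}\big). \tag{1}
$$

Its role comes from the identity $\mu(Q)=\inf_y\bar\sigma(e^YQe^{-Y})$, valid for every nonnegative matrix $Q$ [7, Corollary 9]. Joint convexity of $J$ thus makes $\mu(M(0,u))$ convex in $u$, by partial minimization. This identity is not used in the proofs below.

## III. Preliminaries on positive linear systems

### A. The norm of a nonnegative matrix

If $|P|\le Q$, then $|w^*Pv|\le|w|^TQ|v|$ for all complex vectors $v,w$. Maximizing over unit vectors, and including the case $P=Q$, we obtain

$$
\bar\sigma(P)\le\bar\sigma(Q)=\max\big\{w^TQv:\ v,w\ge0,\ \|v\|_2=\|w\|_2=1\big\}. \tag{2}
$$

### B. The gain peaks at zero frequency

**Proposition 1** (cf. [9]): Let $F$ be Metzler and Hurwitz, and let $\Omega$ be real and diagonal. Then $F+j\Omega$ is invertible and

$$
\big|(F+j\Omega)^{-1}\big|\le-F^{-1}.
$$

*Proof:* Choose $c$ with $F+cI\ge0$. Then $e^{Ft}=e^{-ct}e^{(F+cI)t}\ge0$ for $t\ge 0$, so $-F^{-1}=\int_0^\infty e^{Ft}\,dt\ge0$.

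If $(F+j\Omega)x=b$, the triangle inequality in row $i$ gives

$$
-F_{ii}|x_i|\le\big|(F_{ii}+j\Omega_{ii})x_i\big|\le|b_i|+\sum_{k\ne i}F_{ik}|x_k| .
$$

Thus $-F|x|\le|b|$, and multiplying by $-F^{-1}\ge0$ yields $|x|\le-F^{-1}|b|$. Taking $b=0$ proves invertibility, and taking $b$ to be each column of $I$ proves the bound. ■

## IV. Convexity by an imaginary step

We can now prove the main theorem of [1].

**Theorem 2** ([1, Theorem 6]): Let $A$ be Metzler, $B$ and $C$ nonnegative, and the $D_k$ real and diagonal. For every convex set $\mathcal U$ of stabilizing controls, $J$ is jointly convex on $\mathcal U\times\mathbb R^N$.

*Proof:* The matrix in (1) is nonnegative by Proposition 1. By (2), $J$ is therefore a pointwise maximum of smooth functions

$$
f(u,y)=w^Te^{Y}M(0,u)\,e^{-Y}v,\qquad v,w\ge0 .
$$

It suffices to show that each $f$ has a nonnegative second derivative at every $(u,y)\in\mathcal S\times\mathbb R^N$ in every real direction $(\tilde u,\tilde y)$. The restriction of $f$ to this line is

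$$
\varphi(s)=-w^Te^{Y+s\tilde Y}\,C\big(A_u+sD(\tilde u)\big)^{-1}B\,e^{-Y-s\tilde Y}v .
$$

This expression is analytic for complex $s$ near $0$, and real for real $s$.

Take $s=j\omega$ with $\omega$ real. The two diagonal exponentials have moduli $e^{Y}$ and $e^{-Y}$, and the modulus of the inverse is at most $-A_u^{-1}$ by Proposition 1. The other factors $w,C,B,v$ are nonnegative, so

$$
|\varphi(j\omega)|\le\varphi(0). \tag{3}
$$

By Taylor's formula,

$$
\varphi(0)\ \ge\ \operatorname{Re}\varphi(j\omega)\ =\ \varphi(0)-\tfrac12\,\omega^2\varphi''(0)+O(\omega^4)
$$

as $\omega\to0$. Hence $\varphi''(0)\ge0$. ■

*Remark 1:* Stability is implicit in the statement of [1, Theorem 6], whose proof identifies $M(0,u)$ with the limit of a step response. It cannot be dropped. For

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad D(u)=\begin{bmatrix}u&0\\0&-u\end{bmatrix},\qquad B=C=I,
$$

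the matrix $A_u$ is symmetric with eigenvalues $\pm\sqrt{1+u^2}$. Formula (1) at $y=0$ then gives $(1+u^2)^{-1/2}$, which is not convex. No other assumption is needed: $A$ may be reducible, and entries of $M(0,u)$ may vanish.

## V. Convexity of the set of stabilizing controls

The set $\mathcal S$ is itself convex, as follows from [2]. The proof of Theorem 2 does not need this fact. For completeness, we recover it from that theorem.

**Proposition 3:** Under the assumptions of Theorem 2, $\mathcal S$ is convex. Consequently $J$, extended by $+\infty$ for $u\notin\mathcal S$, is convex on $\mathbb R^r\times\mathbb R^N$.

*Proof:* Let $u^0,u^1\in\mathcal S$. Among the eigenvalues of the matrices $A_u$ with $u$ in the compact segment $[u^0,u^1]$, choose one with largest real part. Call it $\alpha+j\omega$, and let it occur at $u^*$. Suppose that $\alpha\ge0$.

For $\varepsilon>0$, the matrix $F_u:=A_u-(\alpha+\varepsilon)I$ is Metzler and Hurwitz on the whole segment, and $F_{u^*}-j\omega I$ has the eigenvalue $-\varepsilon$. Therefore

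$$
\frac1\varepsilon\le\bar\sigma\big((F_{u^*}-j\omega I)^{-1}\big)\le\bar\sigma\big(F_{u^*}^{-1}\big)\le\max_{i=0,1}\bar\sigma\big(F_{u^i}^{-1}\big).
$$

The second inequality follows from Proposition 1 and (2). The third is Theorem 2 for $A-(\alpha+\varepsilon)I$, with $B=C=I$ and $y=0$. As $\varepsilon\to0$ the right-hand side stays bounded, because both matrices $A_{u^i}-\alpha I$ are Hurwitz and hence invertible. This contradiction shows that $\alpha<0$, so the segment lies in $\mathcal S$. The last claim is Theorem 2 with $\mathcal U=\mathcal S$. ■

## VI. Comparison with other approaches

The other routes to the theorem also use the nonnegativity of the DC gain and a characterization of its norm, such as (2). They differ in what they need beyond this.

- **Convex monotone systems.** The proof in [1] rewrites the dynamics as a nonlinear equation for $\log x$ and invokes the theorem of [5] on its trajectories. It then shows that log-convexity survives the limit $t\to\infty$ and nonnegative combinations, and brings in the scalings by a composition rule.

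- **Expansions of the gain.** The argument of [6, Proposition 5] integrates $c^Te^{A_ut}b$, whose convexity for $b,c\ge0$ is quoted from [4]. It covers fixed scalings only, since convexity of $g(u)$ does not imply joint convexity of $e^{y}g(u)$. The scalings can be included by expanding the gain in the manner of [2], [3], with Trotter's product formula or a Neumann series. This requires a convergence theorem for the expansion and a convexity argument for its terms.

- **Geometric programming.** In [8, Proposition 4.4], a bound on the gain is shown to be equivalent to four coupled inequalities in four auxiliary positive vectors, using the Perron–Frobenius theorem and a linear programming characterization. Convexity is then obtained in the logarithms of these vectors and of the parameters. This framework also allows off-diagonal parameters, which we do not treat.

In Section IV, all of this is replaced by inequality (3), which comes from the triangle inequality. There is no change of state variables, no auxiliary optimization problem, and no use of log-convexity or Perron–Frobenius theory. The only facts about convexity that enter are the second derivative test and the convexity of a maximum of convex functions.

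## VII. Conclusion and Outlook

For positive systems with stabilizing diagonal control, joint convexity of the scaled DC gain is the second order consequence of the gain peaking at zero frequency. Once the norm has been written as a maximum, the proof uses the model only through analyticity and (3). It may therefore be useful for other parametrized models with the same property, such as suitable networks of positively dominated systems [7].
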